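\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}

\title{Equilibria Interchangeability in Cellular Games\\ via Cubic Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Protzman proved that three axioms describe all propositional properties of interchangeability of pure Nash equilibria in cellular games. Their proof rests on games in which two distinct players fail to be interchangeable only when they are exactly $n$ apart. This paper gives a short proof of their theorem. Player $i$ names two numbers, which are read as the values of a cubic polynomial at $i$ and $i+n$, and the required properties follow because a cubic is determined by four arbitrary values. One construction covers all distances and all sets of distances. It uses infinite strategy sets, as the original definition permits. A supplementary section recovers the original results for finite games as well.
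\end{abstract}

\section{Introduction}

\paragraph{Cellular Games.}
In a cellular game, introduced by Harjes and Naumov~\cite{hn13}, there is a player at every integer. All players have the same strategies and the same pay-off function, and a player's pay-off depends only on what she and her two neighbors do.

Here is an example. Fix $n\ge 3$ and let a strategy be a pair of rational numbers. Think of the pair chosen by player $i$ as the values of a function at the points $i$ and $i+n$. The neighbors of player $i$ then specify values at four distinct points, and so they determine a polynomial of degree at most three, or a {\em cubic} for short. Player $i$ receives $1$ if her own two values lie on this cubic, and $0$ otherwise.

Every player can earn $1$, so in an equilibrium the values of any three consecutive players lie on one cubic. Two successive triples have two players, and thus four points, in common. Hence the cubic is the same everywhere, and the equilibria are exactly the profiles in which player $i$ chooses
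$$(f(i),f(i+n))$$
for a single cubic $f$. Figure~\ref{example} shows one of them.

\begin{figure}[ht]
$$
\begin{array}{r|ccccccc}
\mbox{player} & \cdots & -2 & -1 & 0 & 1 & 2 & \cdots\\ \hline
\mbox{strategy} & \cdots & (-8,1) & (-1,8) & (0,27) & (1,64) & (8,125) & \cdots
\end{array}
$$
\caption{The equilibrium given by $f(t)=t^3$ when $n=3$.}\label{example}
\end{figure}

\paragraph{Interchangeability.}
Players $a$ and $b$ are interchangeable, written $a\parallel b$, if any equilibrium strategy of $a$ and any equilibrium strategy of $b$ occur together in some equilibrium. The notion originates with Nash~\cite{n51}. In our example, players $a$ and $b$ hold the values of $f$ at $a$, $a+n$, $b$, and $b+n$. If these four points are distinct, then the values are arbitrary. If they are not, then the two players must agree on a value. Therefore, $a\parallel b$ if and only if $|a-b|\notin\{0,n\}$.

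Naumov and Protzman~\cite{np14} discovered that games with this property exist for every $n$. They used them to prove that Reflexivity, Homogeneity, and Symmetry (Section~\ref{axioms}) are a sound and complete set of axioms for $\parallel$. To our knowledge, theirs is the only proof so far. It has individual games for $n=0,1,2$, a family of games played with $(n-1)\times 2$ matrices over $\mathbb Z_{n+1}$ for $n\ge 3$, one more game in which all players are interchangeable, and a product operation that assembles them. Most of the work goes into the matrix games, where equilibria are built entry by entry, in one way for distances below $n$ and in another for distances above $n$, and are then extended to the whole line.

We replace all of this with the example above, run once for each distance at which interchangeability is to fail. For every set $D$ of nonnegative integers that is empty or contains $0$, we obtain a game in which $a\parallel b$ if and only if $|a-b|\notin D$ (Theorem~\ref{main}). Completeness, even for infinite sets of hypotheses, is then immediate (Theorem~\ref{completeness}). The only algebraic fact needed is Lagrange interpolation, and no result of~\cite{np14} is assumed.

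\paragraph{Polynomials and Constraints.}
That the values of a polynomial of degree less than $k$ at any $k$ points are independent, and determine all other values, is the basis of Joffe's $k$-wise independent random variables~\cite{j74} and of Shamir's secret sharing~\cite{s79}. What we add is the choice of the points $i$ and $i+n$ for player $i$. Encoding local constraints as pure equilibria is familiar from complexity theory~\cite{dp05,ggs05}, and Lemma~\ref{rule lemma} is a simple encoding of this kind. Its extra strategy, which is never played in equilibrium, has the same purpose as the matching pennies strategies in the game for $n=2$ in~\cite{np14}. The logical system, the soundness proof, and the use of a maximal consistent set are taken from~\cite{np14}. So is the general plan of carrying a value across $n$ players while concealing it from each player on the way.

Sections~\ref{syntax} and~\ref{axioms} recall the language and the axioms, and Section~\ref{soundness} checks soundness. The new proof is Section~\ref{completeness section}. Section~\ref{finite}, on which that proof does not depend, deals with finite strategy sets. Section~\ref{conclusion} contains closing remarks.

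\section{Syntax and Semantics}\label{syntax}

The definitions in this section are those of~\cite{np14}.

\begin{definition}
The set $\Phi$ of formulas is generated from $\bot$ and the atoms $a\parallel b$, where $a,b\in\mathbb Z$, by the connective $\to$.
\end{definition}

\begin{definition}
A cellular game $G=(S,u)$ consists of a set $S$, finite or infinite, and a function $u:S^3\to\mathbb R$. A profile is a sequence $e=\langle e_i\rangle_{i\in\mathbb Z}$ of elements of $S$. It belongs to the set $NE(G)$ of Nash equilibria if $u(e_{i-1},e_i,e_{i+1})\ge u(e_{i-1},s,e_{i+1})$ for all $i\in\mathbb Z$ and $s\in S$.
\end{definition}

\begin{definition}
$G\vDash a\parallel b$ means that for all $e',e''\in NE(G)$ some $e\in NE(G)$ satisfies $e_a=e'_a$ and $e_b=e''_b$. The relation $\vDash$ extends to $\Phi$ by the classical truth tables for $\bot$ and $\to$.
\end{definition}

\section{Axioms}\label{axioms}

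The system of~\cite{np14} has the propositional tautologies, the rule Modus Ponens, and three axiom schemes:
\begin{enumerate}
\item Reflexivity: $a\parallel a\to a\parallel b$,
\item Homogeneity: $a\parallel b\to (a+c)\parallel (b+c)$,
\item Symmetry: $a\parallel b\to b\parallel a$.
\end{enumerate}
We write $X\vdash\phi$ if $\phi$ is derivable from the axioms and a set $X\subseteq\Phi$ of hypotheses, and $\vdash\phi$ if $X$ is empty.

\begin{lemma}\label{distance lemma}
If $|a-b|=|a'-b'|$, then $\vdash a\parallel b\to a'\parallel b'$.
\end{lemma}
\begin{proof}
The pair $(a',b')$ is a translate of $(a,b)$ or of $(b,a)$. Use Homogeneity in the first case, and Symmetry followed by Homogeneity in the second.
\end{proof}

\section{Soundness}\label{soundness}

\begin{theorem}[soundness]\label{soundness theorem}
If $\vdash\phi$, then $G\vDash\phi$ for every cellular game $G$.
\end{theorem}
\begin{proof}
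It suffices to check the three schemes. If $G\vDash a\parallel a$, then any two equilibria $e',e''$ agree at $a$, so $e=e''$ is a witness for $a\parallel b$. Homogeneity holds because every shift of $\mathbb Z$ maps $NE(G)$ onto itself. For Symmetry, exchange $e'$ and $e''$.
\end{proof}

\section{Completeness}\label{completeness section}

\subsection{From rules to games}

In the introductory example a player could always fit her neighbors' values. This fails for $n=2$, where the two neighbors may contradict each other. The next lemma lets us impose a rule on triples without regard to such matters.

\begin{lemma}\label{rule lemma}
Let $T\subseteq A^3$, where $(o,o,o)\in T$ for some $o\in A$, and let $*\notin A$. There is a cellular game with strategy set $A\cup\{*\}$ whose equilibria are exactly the profiles $e$ such that $(e_{i-1},e_i,e_{i+1})\in T$ for all $i\in\mathbb Z$.
\end{lemma}
\begin{proof}
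Let
$$
u(x,y,z)=
\begin{cases}
2 & \mbox{if $(x,y,z)\in T$, or if $y=o$ and $*\in\{x,z\}$},\\
1 & \mbox{if $y=*$},\\
0 & \mbox{otherwise}.
\end{cases}
$$
A profile with all its triples in $T$ pays everyone the maximum, so it is an equilibrium. Conversely, consider an equilibrium. If a player chose $*$, then both her neighbors would choose $o$, their only best response, and she would gain by switching to $o$. So nobody chooses $*$. Since $*$ guarantees pay-off $1$, everybody must be receiving $2$, and thus all triples are in $T$.
\end{proof}

\subsection{Game $G_D$}

As before, a cubic is a polynomial over $\mathbb Q$ of degree at most three. By Lagrange interpolation, a cubic can be given arbitrary values at any four or fewer distinct points, and two cubics that agree at four distinct points are equal.

\begin{definition}
For a set $D$ of nonnegative integers, let $A$ be the set of all functions $s$ that assign a rational number $s(d,k)$ to each $d\in D$ and $k\in\{0,d\}$. Let $T$ consist of the triples $(x,y,z)\in A^3$ such that for each $d\in D$ some cubic $f$ satisfies
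$$x(d,k)=f(k-1),\quad y(d,k)=f(k),\quad z(d,k)=f(k+1)\qquad\mbox{for } k\in\{0,d\}.$$
The game $G_D$ is given by Lemma~\ref{rule lemma}, with the zero function as $o$.
\end{definition}

A translate of a cubic is a cubic. Hence the equilibria of $G_D$ are the sequences $e$ in $A$ such that for all $d\in D$ and $i\in\mathbb Z$ there is a cubic $f_{d,i}$ with
\begin{equation}\label{local}
e_j(d,k)=f_{d,i}(j+k)\qquad\mbox{for } j\in\{i-1,i,i+1\} \mbox{ and } k\in\{0,d\}.
\end{equation}
In particular, every family of cubics $\langle f_d\rangle_{d\in D}$ defines an equilibrium by
\begin{equation}\label{global}
e_j(d,k)=f_d(j+k).
\end{equation}

\begin{lemma}\label{agreement lemma}
If $e\in NE(G_D)$, $d\in D$, and $a\in\mathbb Z$, then $e_a(d,d)=e_{a+d}(d,0)$.
\end{lemma}
\begin{proof}
If $d\le 1$, both sides equal $f_{d,a}(a+d)$ by~(\ref{local}). If $d\ge 2$, then by~(\ref{local}) the cubics $f_{d,i}$ and $f_{d,i+1}$ agree at the four distinct points $i$, $i+1$, $i+d$, $i+d+1$. So $f_{d,i}$ does not depend on $i$, and again both sides equal $f_{d,a}(a+d)$.
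\end{proof}

\begin{theorem}\label{main}
Let $D$ be a set of nonnegative integers that is empty or contains $0$. Then $G_D\vDash a\parallel b$ if and only if $|a-b|\notin D$.
\end{theorem}
\begin{proof}
By Symmetry, assume that $a\le b$.

\noindent$(\Rightarrow)$ Suppose that $d=b-a\in D$. By~(\ref{global}), there are equilibria $e'$ and $e''$ in which all numbers are $0$ and all numbers are $1$, respectively. An equilibrium $e$ with $e_a=e'_a$ and $e_b=e''_b$ would have $e_a(d,d)=0$ and $e_{a+d}(d,0)=1$, contrary to Lemma~\ref{agreement lemma}.

\noindent$(\Leftarrow)$ Suppose that $b-a\notin D$, and let $e',e''\in NE(G_D)$. For each $d\in D$ we have $\{0,d\}\subseteq D$, so the sets $\{a,a+d\}$ and $\{b,b+d\}$ are disjoint. Hence some cubic $f_d$ satisfies
$$f_d(a+k)=e'_a(d,k),\quad f_d(b+k)=e''_b(d,k)\qquad\mbox{for } k\in\{0,d\}.$$
The equilibrium~(\ref{global}) then has $e_a=e'_a$ and $e_b=e''_b$.
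\end{proof}

\subsection{Completeness: final steps}

The case $X=\varnothing$ of the following statement is the theorem of Naumov and Protzman.

\begin{theorem}[completeness]\label{completeness}
Let $X\subseteq\Phi$ and $\phi\in\Phi$. If every cellular game that satisfies all formulas of $X$ satisfies $\phi$, then $X\vdash\phi$.
\end{theorem}
\begin{proof}
Suppose that $X\nvdash\phi$. Extend $X\cup\{\phi\to\bot\}$ to a maximal consistent set $M$, and put
$$D=\{d\ge 0\;|\;(0\parallel d)\notin M\}.$$
If $0\notin D$, then $D$ is empty by Reflexivity. Thus Theorem~\ref{main} applies, and together with Lemma~\ref{distance lemma} it gives
$$G_D\vDash a\parallel b\quad\Longleftrightarrow\quad |a-b|\notin D\quad\Longleftrightarrow\quad (a\parallel b)\in M.$$
Membership in a maximal consistent set obeys the truth tables for $\bot$ and $\to$. By induction on formulas, $G_D$ satisfies exactly the members of $M$. So it satisfies $X$ and does not satisfy $\phi$.
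\end{proof}

\section{Finite Games}\label{finite}

Call a cellular game finite if its strategy set is finite. The completeness theorem in~\cite{np14} is stated for arbitrary games, but the games in its proof happen to be finite. This section shows that nothing is lost in this respect either. For completeness it is enough to change the field.

\begin{theorem}\label{finite completeness}
If $\phi$ holds in every finite cellular game, then $\vdash\phi$.
\end{theorem}
\begin{proof}
Suppose that $\nvdash\phi$, and take $M$ and $D$ from the proof of Theorem~\ref{completeness} with $X=\varnothing$. Choose $m\ge 1$ such that $|a-b|\le m$ for all atoms $a\parallel b$ of $\phi$, and choose a prime $p>2m$. Construct the game for the set $D\cap\{0,\dots,m\}$ with the field $\mathbb Z_p$ in place of $\mathbb Q$. This game is finite.

The integers at which cubics are compared in Lemma~\ref{agreement lemma} differ by at most $m+1\le 2m$. When $|a-b|\le m$, those at which a cubic is interpolated in Theorem~\ref{main} also differ by at most $2m$. In both cases distinct integers remain distinct in $\mathbb Z_p$, so both proofs go through for $|a-b|\le m$. Therefore the game satisfies an atom of $\phi$ exactly when that atom is in $M$, and it does not satisfy $\phi$.
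\end{proof}

Over $\mathbb Z_p$, interchangeability may also fail at unwanted distances greater than $m$. This is harmless for completeness, but it does not give a finite game in which $n$ is the only positive distance of failure. To get one, we replace the cubic by a one-time pad. The result is a simplified form of the matrix game of~\cite{np14}.

\begin{theorem}\label{finite exact}
For each $n\ge 1$ there is a finite cellular game in which $a\parallel b$ holds if and only if $|a-b|\notin\{0,n\}$.
\end{theorem}
\begin{proof}
Let $V=\mathbb Z_2^{\max(n-2,0)}$ and $A=\mathbb Z_2\times\mathbb Z_2\times V\times V$. Write $x^1,\dots,x^4$ for the components of $x\in A$. Any bits $w_i$ and vectors $r_i\in V$, where $i\in\mathbb Z$, define a profile
\begin{equation}\label{pad}
e_i=\big(w_i,\;w_{i+n},\;r_i,\;r_{i+1}+(w_{i+2},\dots,w_{i+n-1})\big),
\end{equation}
in which the inner block is empty if $n\le 2$. Apply Lemma~\ref{rule lemma} to the set $T$ of all consecutive triples of such profiles, with $o$ the zero element of $A$. Then every profile~(\ref{pad}) is an equilibrium.

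\noindent$(\Rightarrow)$ We claim that $e_a^2=e_{a+n}^1$ in every equilibrium $e$. For $n=1$ this is part of the rule $T$. For $n\ge 2$, consider the word $W(x,y)=(x^1,y^1,x^4+y^3,x^2,y^2)$ of $n+2$ bits, numbered from $0$. In a profile~(\ref{pad}), we have $W(e_i,e_{i+1})=(w_i,\dots,w_{i+n+1})$. So for $(x,y,z)\in T$ and $0\le j\le n$, bit $j+1$ of $W(x,y)$ is bit $j$ of $W(y,z)$. In any equilibrium, therefore, bit $n$ of $W(e_a,e_{a+1})$ is bit $0$ of $W(e_{a+n},e_{a+n+1})$, which is the claim. Two profiles~(\ref{pad}), one with all $w_i=0$ and one with all $w_i=1$, now refute interchangeability at distances $0$ and $n$.

\noindent$(\Leftarrow)$ Let $a<b\neq a+n$ and $x,y\in A$. It suffices to find a profile~(\ref{pad}) with $e_a=x$ and $e_b=y$. Choose the four distinct variables $w_a,w_{a+n},w_b,w_{b+n}$, and then $r_a,r_b$, to match the first three components of $x$ and $y$. If $b>a+1$, fix the other bits arbitrarily and match $x^4$ by the choice of $r_{a+1}$. If $b=a+1$, match $x^4$ by the choice of $w_{a+2},\dots,w_{a+n-1}$, which are still free, and then fix the other bits. In both cases match $y^4$ by the choice of $r_{b+1}$. The remaining $r_i$ are arbitrary.
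\end{proof}

For $n=0$, a game with two strategies and a constant pay-off has the same property.

\section{Conclusion}\label{conclusion}

The completeness theorem of Naumov and Protzman comes down to the two halves of Lagrange interpolation. Uniqueness lets adjacent players pass a cubic along the line, and existence makes two players interchangeable when they hold its values at different points. Two-dimensional and circular cellular games, which are proposed in~\cite{np14} for further study, are not treated here. It is natural to ask whether polynomials can serve there too.

\end{document}
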